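# On the Anonymity of Gossiping Without a Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** How well connected must an $n$-node network be for a gossip to hide its source from $f$ adversarially placed curious nodes? Guerraoui et al. (DISC 2023) proved that differential privacy requires vertex connectivity $\kappa>f$, and gave guarantees on expanders for protocols that do not know the topology. We study how far expansion can be weakened to connectivity for such protocols. Let $\beta=f\sqrt{\ln n/\kappa}$, where $f\le\kappa/2$ and $C\ln n\le\kappa\le n/8$ for a large constant $C$. Suppose that nodes know only their neighbors and that $f\sqrt\kappa\le n^{1-\Omega(1)}$. We prove that, for every protocol, there is a $\kappa$-connected graph on which the adversary tells two sources apart with error probability $O(e^{-\Omega(\beta)})$. The same holds when nodes know the graph up to distance $n^{1-\Omega(1)}$, provided $\log\kappa$ is at most a small multiple of $\sqrt{\log n}$. A variant of Dandelion that travels through random vertex samples matches these bounds up to the constant in the exponent. In these ranges, anonymity therefore needs connectivity $\Theta(f^2\log n)$, compared with $\Theta(f)$ when the graph is known.

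## 1 Introduction

A gossip protocol spreads a message through a network by local exchanges. Much of its appeal is that no participant needs a map of the network. It may also protect the author of the message, since a node that receives the gossip cannot tell whether the sender created it or passed it on. Bellet, Guerraoui and Hendrikx [2] measured this protection on complete graphs by $\varepsilon$-differential privacy ($\varepsilon$-DP), against an adversary who monitors $f$ *curious* nodes.

Guerraoui, Kermarrec, Kucherenko, Pinot and Voitovych [7] extended this study to general graphs. They proved that every protocol has $\varepsilon\ge\ln(f-1)$, and that no finite $\varepsilon$ is possible against a worst-case adversary when the vertex connectivity is at most $f$. They also proved guarantees for cobra walks and Dandelion on spectral expanders. Their impossibility result thus concerns connectivity, while their guarantees assume expansion. They suggest that weaker notions of privacy could accommodate weaker assumptions on the graph. This leads to the following question.

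> *How much connectivity does a gossip need to hide its source, if the nodes do not know the graph?*

We call a protocol *$r$-local* if each node initially knows the graph only up to distance $r$. All protocols analyzed in [7] are $1$-local. As in [7], a node cannot communicate before it has the gossip. We consider the worst-case adversary, and ask for guarantees that hold on every $\kappa$-connected graph with $n$ nodes. The answer is governed by

$$\beta=f\sqrt{\frac{\ln n}{\kappa}}.$$

### 1.1 Main results

In this summary, $\eta>0$ is fixed, $n$ is large, $f\le\kappa/2$, and $C\ln n\le\kappa\le n/8$ for a large constant $C$.

**Privacy limits.** We show that an $r$-local protocol can be $\varepsilon$-DP only if

$$\varepsilon\ge\ln(nf/\kappa)+\Omega_\eta(\beta)-3.$$

Moreover, on some graph, two sources produce observations at total variation distance at least $1-4e^{-\Omega_\eta(\beta)}$. Hence approximate and Rényi differential privacy do not escape the obstruction. These bounds hold in each of two ranges (Theorem 4 and Corollary 8):

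- $r=1$ and $f\sqrt\kappa\le n^{1-\eta}$;
- $r\le n^{1-\eta}$ and $\log_2\kappa\le\frac12\sqrt{\eta\log_2 n}$.

The protocol may use unlimited time and memory, shared randomness, and message headers that the adversary cannot read.

**Privacy guarantees.** We give a $1$-local protocol that has $\varepsilon\le\ln(n\beta)+O(\beta+1)$ and total variation distance at most $1-e^{-O(\beta)}$ on every $\kappa$-connected graph (Theorem 6). It needs neither expansion nor regularity, and it finishes in $O(n)$ expected rounds. It uses headers, which the adversary may read.

**Knowledge vs. connectivity trade-off.** In the two ranges above, these results place the threshold for anonymity at $\kappa=\Theta(f^2\log n)$. When the whole graph is known, $\kappa=\Theta(f)$ suffices by Menger's theorem. In the second range, seeing up to distance $n^{1-\eta}$ improves the threshold by at most a constant factor over seeing one's neighbors.

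### 1.2 Technical challenges & proof techniques

The main difficulty is the lower bound. When $f\le\kappa/2$, the curious nodes cut nothing, and at least $\kappa/2$ internally disjoint safe paths join any two other nodes. A protocol learns the graph as it spreads and may use all it has learned. We must show that it still cannot follow a safe path.

**Step I: Disguising curious nodes as the way forward.** We build a *lock*, a bipartite graph between *gates* and *doors*. A few doors, the *traps*, are curious. A protocol that informs many gates meets a curious gate. A protocol that informs few gates cannot tell the traps from the doors it needs. When nodes see farther than their neighbors, the whole lock is visible. We then use a combinatorial design to hide which gate is the useful one for a given door.

**Step II: Forcing an exhaustive search.** One lock accounts for the factor $f^2$. To obtain the factor $\log n$, we place many rooms behind each lock and connect the locks in a random forest. Because the protocol does not know how many of a lock's rooms lead further, it has to enter almost all of them. The traps then make up a growing share of the remaining doors, and the risk adds up to a harmonic sum. A supermartingale makes this argument valid for every adaptive strategy.

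### 1.3 Related work

**Anonymity of gossiping.** The closest work is [7]. We use its model, and the first-contact event from the lower bounds of [2, 7]. Jin, Huang and Dai [8] treat general graphs against a different adversary, who observes activity at random. The general lower bounds of these papers do not exploit the nodes' ignorance of the topology. Our protocol has the relay structure of Crowds [13] and Dandelion [3]. Its analysis uses the probability of an unobserved passage from one source to another, as in [7, 8]. Routing over disjoint paths of a known graph is a classical tool for private communication [6].

**Vertex sampling and exploration.** Censor-Hillel, Ghaffari, Giakkoupis, Haeupler and Kuhn [4], improving on [5], proved that sampling the nodes of a $\kappa$-connected graph at rate $\Theta(\sqrt{\log n/\kappa})$ preserves connectivity. Our upper bound rests on their theorem. That rate is known to be optimal for independent sampling [4, 5]. Our lower bound concerns arbitrary adaptive strategies, which need only reach one destination. Exploration of unknown graphs with vertices that must be avoided is also studied by Petručeņa [11]. Our model of local knowledge is that of Awerbuch, Goldreich, Peleg and Vainish [1]. The set system in Step I is a weak design in the spirit of [10, 12].

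## 2 Preliminaries

### 2.1 Graph theoretical terminology

A graph is *$\kappa$-connected* if it has more than $\kappa$ nodes and stays connected after the deletion of fewer than $\kappa$ nodes. We write $\mathcal G(n,\kappa)$ for the set of such graphs on $V=[n]$. To *join* two sets of nodes is to add all edges between them. We use the following consequence of the vertex sampling theorem.

**Lemma 1 ([4]).** *There is a constant $C_0\ge2$ with the following property. Sample each node of a $k$-connected $N$-node graph independently with probability $p\ge C_0\sqrt{\ln N/k}$. Then the sample induces a connected graph with probability at least $1-1/N$.*

### 2.2 Local gossip protocols

Communication proceeds in synchronous rounds along the edges. Initially only the source is informed. Only informed nodes send messages, and every message contains the gossip, possibly with a header. The *$r$-view* of a node is the set of edges that have an endpoint at distance at most $r-1$ from it. In particular, the $1$-view is the list of its neighbors.

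**Definition 2 (Local protocol).** A protocol is *$r$-local* if the messages a node sends depend only on:

- $n$, $\kappa$, $f$, the clock, and a random string shared by all nodes;
- its name, its $r$-view, and the messages it has received;
- whether it is the source and, if so, when it started.

On every graph in $\mathcal G(n,\kappa)$, the protocol must inform all nodes with probability one.

For $r=n$, every node knows the whole graph. We take the rules to be defined on all graphs, by letting a node stay silent on any unforeseen input.

## 3 Framework for source anonymity in unknown graphs

We use the worst-case adversary of [7]. It knows the graph and the protocol, and it chooses a set $F$ of $f$ curious nodes. These nodes follow the protocol, whose rules do not depend on $F$. The source lies outside $F$.

The observation $S^{(v)}$ for source $v$ lists, round by round, the communications with an endpoint in $F$. It begins with the first round in which a curious node receives the gossip. The adversary does not learn how long the protocol ran before that round.

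**Definition 3 (Differential privacy).** A protocol is *$(\varepsilon,\delta)$-DP on $\mathcal G(n,\kappa)$* if

$$\mathbb P[S^{(v)}\in\mathcal E]\le e^\varepsilon\,\mathbb P[S^{(u)}\in\mathcal E]+\delta$$

for every $G\in\mathcal G(n,\kappa)$, every $F$ of size $f$, all $u,v\notin F$, and every event $\mathcal E$. It is *$\varepsilon$-DP* if this holds with $\delta=0$.

The inequality then also holds for smaller sets $F$, since the adversary can ignore some of its nodes.

To interpret the parameters, note that $(0,\delta)$-DP means that any two sources give observations at total variation distance at most $\delta$. Under $\varepsilon$-DP, a uniformly random source is guessed correctly with probability at most $e^\varepsilon/(n-f)$ [7]. This bound is informative when $\varepsilon<\ln(n-f)$.

## 4 Limits of local protocols: lower bound on $\varepsilon$

We first give an informal example and then state the bound. Complete proofs are in Appendix A.

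### 4.1 Warm-up

Take two cliques of size $\kappa$ connected by a perfect matching. Call the nodes on the source's side gates, and the others doors. Add $\sqrt\kappa$ curious traps on the far side, each adjacent to $\sqrt\kappa$ random gates. Also make $\sqrt\kappa$ random gates curious.

A $1$-local protocol that informs many more than $\sqrt\kappa$ gates is noticed. If it informs far fewer, a trap rarely appears in two of the neighbor lists it has read. Traps then look like ordinary doors, and they make up about half of the doors in sight. So $O(\sqrt\kappa)$ curious nodes should suffice to guard a cut of size $\kappa$.

### 4.2 Lower bound for all local protocols

**Theorem 4.** *There are absolute constants $c_0,C>0$ such that the following holds. Let $1\le f<\kappa$ and $4\ln n\le\kappa\le n/8$, and let $R\ge2$ be an integer. Define $L$ in either of two ways.*

*(a) If $r=1$ and $n\ge CR^6f\sqrt\kappa$, let $L=\lfloor c_0f\sqrt{\ln R/\kappa}\rfloor$.*

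*(b) If $r\ge1$ and $n\ge CrR^5(4\kappa)^{s+3}$ for an integer $s\ge1$, let $L=\lfloor c_0\kappa^{-2/s}f\sqrt{\ln R/\kappa}\rfloor$.*

*If an $r$-local protocol is $\varepsilon$-DP on $\mathcal G(n,\kappa)$, then*

$$\varepsilon\ge\ln\frac{nf}{4\kappa}+L\ln2. \tag{1}$$

*If it is $(\varepsilon,\delta)$-DP on $\mathcal G(n,\kappa)$, then*

$$\delta\ge1-(1+e^\varepsilon)2^{-L}. \tag{2}$$

*Proof sketch.* Steps I and II produce a *barrier*. This is a random $\kappa$-connected graph that a local protocol crosses unnoticed with probability at most $1/2$. In case (a), it contains $O(\sqrt{\kappa/\ln R})$ curious nodes. We place $L$ independent barriers on each side of a central clique. Except with probability $2^{-L}$, the first curious node to be informed lies on the side of the source, which gives (2). Attaching many candidate sources to one end gives (1). ∎

By (2), some instance has total variation distance $\mathrm{TV}\ge1-2^{1-L}$. The Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ then shows that its Rényi divergence of every order at least $1$ is at least $(L-2)\ln2$.

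## 5 Privacy guarantees: upper bound on $\varepsilon$

Our protocol runs Dandelion on a virtual complete graph, and implements each virtual edge by a cautious search. Complete proofs are in Appendix B. All results in this section hold even if the curious nodes report the headers of their messages.

### 5.1 Relay protocols

A *courier* is a randomized procedure that moves a token from a node $u$ toward a target $z$. After finitely many rounds, it arrives or gives up. Its whole state is carried in the header and is discarded when it ends. It is *$q$-safe* if, for every $F$ of size $f$ and all $u,z\notin F$, it arrives without touching $F$ with probability at least $q$.

The *relay protocol* with parameter $\rho\in(0,1)$ runs in stages, each with fresh randomness. The source begins the first stage. In a stage, the holder of the token picks $z\in V$ uniformly and sends the courier there. If $z$ is the holder itself, it keeps the token for one round. On arrival, $z$ floods the network with probability $\rho$, and otherwise begins a new stage. If the courier gives up, its current holder floods.

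**Lemma 5.** *With a $q$-safe courier, the relay protocol is both $\varepsilon$-DP and $(0,\delta)$-DP, where*

$$e^\varepsilon=f+1+n\left(\frac1{q(1-\rho)}-1\right),\qquad \delta=1-q\left(1-\frac fn\right).$$

### 5.2 Upper bound for highly connected graphs

The *sampling courier* draws a set $H\subseteq[n]$ that contains each name independently with probability $p=C_0\sqrt{2\ln n/\kappa}$. It performs a depth-first search of $G[H\cup\{u\}]$ from $u$, and moves to $z$ as soon as $z$ is a neighbor of the token. If the search ends first, it gives up. The header holds $z$, $H$ and the state of the search, which take $O(n\log n)$ bits. This courier is $1$-local.

**Theorem 6.** *Let $8C_0^2\ln n\le\kappa<n$ and $1\le f\le\kappa/2$. On $\mathcal G(n,\kappa)$, the relay protocol with the sampling courier and $\rho=\min\{pf,1/2\}$ is both $\varepsilon$-DP and $(0,\delta)$-DP, where*

$$\varepsilon=\ln(6npf)+5pf,\qquad\delta=1-e^{-4pf},\qquad pf=\sqrt2\,C_0\beta.$$

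*Its expected dissemination time is at most $4n$.*

In particular, for $\beta\le1$, a uniformly random source is identified with probability $O(\beta)$. For comparison, we record what is possible with a map.

**Proposition 7.** *Let $1\le f\le\kappa/2$ and $\kappa\le n/8$, and suppose that all nodes know the graph. Then some protocol is both $\ln(8nf/\kappa)$-DP and $(0,2f/\kappa)$-DP on $\mathcal G(n,\kappa)$. No protocol is $\varepsilon$-DP on this class with $\varepsilon<\ln(nf/(4\kappa))$.*

## 6 Trade-off: Knowledge vs. connectivity

Let $\varepsilon_r^*$ be the infimum of all $\varepsilon$ for which an $r$-local protocol is $\varepsilon$-DP on $\mathcal G(n,\kappa)$. Define $\delta_r^*$ in the same way for $(0,\delta)$-DP.

**Corollary 8.** *For every $\eta\in(0,1)$ there is $c_\eta>0$ such that the following holds for all large $n$. Let $8C_0^2\ln n\le\kappa\le n/8$ and $1\le f\le\kappa/2$. Assume either*

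*(i) $r=1$ and $f\sqrt\kappa\le n^{1-\eta}$, or*

*(ii) $1\le r\le n^{1-\eta}$ and $\log_2\kappa\le\frac12\sqrt{\eta\log_2n}$.*

*Then, for an absolute constant $C_1$,*

$$\ln\frac{nf}\kappa+c_\eta\beta-3\ \le\ \varepsilon_r^*\ \le\ \ln(n\beta)+C_1(\beta+1),$$

$$e^{-C_1\beta}\ \le\ 1-\delta_r^*\ \le\ 4e^{-c_\eta\beta}.$$

The proof is in Appendix C. Table 1 summarizes the comparison.

| Knowledge | Optimal $\varepsilon$ | Threshold for $(0,\frac12)$-DP | References |
|---|---|---|---|
| Whole graph | $\ln(nf/\kappa)\pm O(1)$ | $\kappa=\Theta(f)$ | Proposition 7, [7] |
| Distance $n^{1-\eta}$ | $\ln n+\Theta(\beta)\pm O(\log\kappa)$ | $\kappa=\Theta(f^2\log n)$ | Corollary 8(ii) |
| Neighbors only | $\ln n+\Theta(\beta)\pm O(\log\kappa)$ | $\kappa=\Theta(f^2\log n)$ | Corollary 8(i) |

**Table 1.** Best guarantees over all $\kappa$-connected graphs. Each row holds under the assumptions of the cited result, with constants that may depend on $\eta$.

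For example, take $\kappa=\lceil\sqrt n\rceil$ and $f=\lfloor\kappa/100\rfloor$. With a map, one can achieve $\varepsilon<\ln n-2$. When nodes know only their neighbors, the optimum is $\varepsilon_1^*=\Theta(n^{1/4}\sqrt{\log n})$. The lower bound of [7] for these parameters is about $\frac12\ln n$.

## 7 Summary & future directions

In the ranges of Corollary 8, connectivity can replace expansion for protocols that do not know the graph, but it has to be of order $f^2\log n$. Routing through an independent vertex sample attains this threshold, and no adaptive strategy lowers it by more than a constant factor. Our bounds are worst-case over graphs. The hard graphs are irregular, and the constants are large and not optimized.

Three questions remain open. For small $\beta$, our bounds on pure DP differ by the additive term $\frac12\ln(\kappa\ln n)+O(1)$. For $r\ge2$ and $\kappa$ polynomial in $n$, Theorem 4(b) loses a factor $\kappa^{2/s}$, and we do not know whether protocols can exploit this. Finally, we have not treated the average-case adversary of [7].

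## A Limits of local protocols: proofs of Section 4

Throughout, a *block* is a clique of $\kappa$ nodes, and $K=2^w$ is the power of two with $2\kappa\le K<4\kappa$.

### A.1 Reduction to barriers

Fix the random string, the source and the starting time of an $r$-local protocol. List the nodes in the order in which they are informed, breaking ties by name. Each node after the source is adjacent to an earlier node. It is also determined by the $r$-views of the earlier nodes, because these views suffice to simulate the protocol until it is informed.

We call any deterministic rule with these two properties an *$r$-search*, and say that it *visits* the listed nodes.

Consider a random graph on a fixed node set, with two fixed disjoint blocks called the *entrance* and the *exit*. An *embedding* attaches a fixed graph, the *near side*, to the entrance, and another fixed graph, the *far side*, to the exit. These two graphs have no other edges to the random graph, and none to each other.

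**Definition 9 (Barrier).** An *$(r,f_0)$-barrier* is such a random graph, together with a random set of at most $f_0$ curious nodes outside the entrance and the exit, with three properties.

- **(B1)** The graph is always $\kappa$-connected.
- **(B2)** In every embedding, the $r$-views of the nodes on the near side do not depend on the random choices.
- **(B3)** In every embedding, every $r$-search started on the near side *crosses* with probability at most $1/2$. To cross is to visit a node of the exit before any curious node of the barrier.

**Lemma 10.** *Let $1\le f<\kappa\le n/8$, and let $L\ge0$ be an integer. If $L\ge1$, assume that there is an $(r,f_0)$-barrier with at most $n/(8L)$ nodes, and that $4Lf_0\le f$. Then the conclusions (1) and (2) of Theorem 4 hold for every $r$-local protocol.*

*Proof.*

**(i) The random instance.** Form a left chain of $L$ independent barriers, in which barrier $\ell$ has entrance $P_{\ell-1}$ and exit $P_\ell$. Form an independent right chain with blocks $P'_0,\dots,P'_L$, and identify $P'_L$ with $P_L$. For $L=0$, the result is a single block. In all cases we have used at most $n/4$ nodes.

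Join one new node $u$ to $P_0$. Join the set $U$ of all remaining nodes to $P'_0$, so that $|U|\ge n/2$. The graph is $\kappa$-connected, by (B1) and because deleting fewer than $\kappa$ nodes leaves a node in every block. The barriers contain at most $\lfloor f/2\rfloor$ curious nodes in total. Probabilities below are over both the instance and the protocol.

**(ii) Crossing a chain.** Fix the random string and the right chain, and start at $u$. Let $E_\ell$ be the event that left barrier $\ell$ is crossed. Until the search first visits $P_j$, it stays on the near side of every barrier $\ell>j$. By (B2), $E_j$ therefore depends only on barriers $1,\dots,j$. By (B3), $E_\ell$ has probability at most $1/2$ given all other barriers. Hence

$$\mathbb P[E_1\cap\dots\cap E_L]\le2^{-L}. \tag{3}$$

The same holds for the right chain and a source in $U$.

**(iii) Proof of (2).** Let $F$ consist of the curious nodes of the barriers. Let $\mathcal E$ be the event that a curious node of the left chain receives a message in the first observed round.

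Suppose that the source is $u$ and that some left barrier is not crossed. Since all nodes are informed almost surely, a left curious node is then informed no later than the first node of $P_L$. All right curious nodes are informed strictly later. Thus $\mathbb P[S^{(u)}\in\mathcal E]\ge1-2^{-L}$.

Symmetrically, $\mathbb P[S^{(v)}\in\mathcal E]\le2^{-L}$ for $v\in U$. Averaging the privacy inequality over instances gives $1-2^{-L}\le e^\varepsilon2^{-L}+\delta$, which is (2).

**(iv) Proof of (1).** Add to $F$ an independent, uniformly random subset of $P'_0$ of size $\lceil f/2\rceil$. For $v\in U$, let $\mathcal E_v$ be the event that all communications of the first observed round are sent by $v$. These events are disjoint.

If $v$ is the source, the next visited node lies in $P'_0$. It is curious with probability at least $f/(2\kappa)$, and in that case $\mathcal E_v$ occurs.

If $u$ is the source, $\mathcal E_v$ requires $v$ to be informed before every curious node, so all left barriers are crossed. Summing the privacy inequality over $v$ and using (3), we obtain

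$$\frac n2\cdot\frac f{2\kappa}\le\sum_{v\in U}\mathbb P[S^{(v)}\in\mathcal E_v]\le e^\varepsilon\sum_{v\in U}\mathbb P[S^{(u)}\in\mathcal E_v]\le e^\varepsilon2^{-L}.$$

This is (1). ∎

### A.2 Locks

A lock specifies how a door chooses its neighboring gates and the class of the room behind it.

**Definition 11 (Lock).** A *$(t,\gamma)$-lock* consists of:

- a set $X$ of *gates*, a set $\mathcal C$ of *classes*, and a set of $4K|\mathcal C|$ *slots*;
- for each slot $y$, an *ordinary law* $\mu_y$, which draws a class, a set $\Gamma\subseteq X$, and a *key* in $\Gamma$;
- for each slot $y$, a *trap law* $\nu_y$, which draws a set $\Gamma\subseteq X$;
- for each gate, a set of classes that it *exposes*.

With $B=|X|/(2\gamma t)$, we require $B\ge1/8$ and the following properties.

- **(L1)** Each class $c$ has a set $X_c$ of $K$ gates such that $\sum_y\mu_y[\text{class }c,\ \text{key }x]=4$ for every $x\in X_c$.
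- **(L2)** Any set of at most $B$ gates exposes at most half of the classes.
- **(L3)** Let $y$ be a slot, and let $\emptyset\ne J\subseteq X'\subseteq X$ with $|X'|\le B$. At most one class $c$ not exposed by $X'$ has $\mu_y[\text{class }c,\ \Gamma\cap X'=J]>0$. For this class,
$$\nu_y[\Gamma\cap X'=J]\ge\tfrac t2\,\mu_y[\text{class }c,\ \Gamma\cap X'=J].$$

The lock is *rigid* if $\Gamma$ is determined by the slot and is the same under both laws.

**Lemma 12.** *For $1\le t\le K$, there is a $(t,1)$-lock with $K$ gates and one class.*

*Proof.* Let no gate expose the class. Under $\mu_y$, the set $\Gamma$ consists of one uniformly random gate, which is the key. Under $\nu_y$, it contains each gate independently with probability $t/K$. We have $B=K/(2t)\ge1/2$, and (L1) and (L2) are immediate.

In (L3), the ordinary probability is $1/K$ if $|J|=1$, and zero otherwise. For $|J|=1$, the trap probability is

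$$\frac tK\left(1-\frac tK\right)^{|X'|-1}\ge\frac tK\left(1-\frac{tB}K\right)=\frac t{2K}.$$

This proves (L3). ∎

In this lock, a node that sees two steps ahead can recognize traps by their degree. The next lock removes that weakness.

**Lemma 13.** *Let $s,t\ge1$ be integers, and let $\gamma=4(1+1/s)^w$. There is a rigid $(t,\gamma)$-lock with $tK$ gates and $tK^{s-1}$ classes.*

*Proof.*

**(i) A weak design.** Let $I=[w]\times[s]$. Draw $2t$ independent subsets of $I$, each with one uniformly random element in every row. Two of them, $A$ and $A'$, satisfy $\mathbb E\,2^{|A\cap A'|}=(1+1/s)^w$.

Call a set $A$ good if the sum of $2^{|A\cap A'|}$ over the other sets $A'$ is at most $\gamma t$. By Markov's inequality, each set is good with probability at least $1/2$. So some outcome contains $t$ good sets $A_1,\dots,A_t$. They satisfy

$$\sum_{i\ne j}2^{|A_i\cap A_j|}\le\gamma t\qquad\text{for every }j. \tag{4}$$

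**(ii) The lock.** The gates are the pairs $(i,a)$ with $i\in[t]$ and $a\in\{0,1\}^{A_i}$. The classes are the pairs $[i,b]$ with $i\in[t]$ and $b\in\{0,1\}^{I\setminus A_i}$.

Each label $z\in\{0,1\}^I$ has $4t$ slots, which gives $4tK^s=4K|\mathcal C|$ slots in total. Under both laws, a slot with label $z$ has

$$\Gamma=\{(i,z|_{A_i}):i\in[t]\}.$$

The ordinary law picks $i\in[t]$ uniformly, and returns the class $[i,z|_{I\setminus A_i}]$ and the key $(i,z|_{A_i})$. The gate $(j,a)$ exposes the class $[i,b]$ if $i\ne j$ and $a,b$ agree on $A_j\setminus A_i$.

**(iii) Verification.** Since $\gamma\le4K$, we have $B=K/(2\gamma)\ge1/8$.

For (L1), let $X_{[i,b]}$ consist of the $K$ gates $(i,a)$. The pair $a,b$ determines one label. Each of its $4t$ slots picks $i$ with probability $1/t$, so the sum in (L1) equals $4$.

For (L2), inequality (4) shows that the number of classes exposed by a gate $(j,a)$ is

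$$\sum_{i\ne j}K^{s-1}2^{-|A_j\setminus A_i|}=K^{s-2}\sum_{i\ne j}2^{|A_i\cap A_j|}\le\gamma tK^{s-2}=\frac{|\mathcal C|}{2B}.$$

For (L3), we may assume that $J=\Gamma\cap X'$. This set contains some gate $(j,z|_{A_j})$, which exposes every class $[i,z|_{I\setminus A_i}]$ with $i\ne j$. The one remaining class has ordinary probability $1/t$, while the trap probability is $1$. ∎

### A.3 From locks to barriers

Fix an integer $R\ge2$, let $t=\lceil\sqrt{K/\ln R}\rceil$, and take a $(t,\gamma)$-lock. Set

$$D=64R,\qquad W=64D^3,\qquad M=DW|\mathcal C|,$$

$$\tau=\frac{192}{M\ln R},\qquad\sigma=\frac{2\tau}{tR},\qquad\pi=\frac{48}{DWB}.$$

Since $DW\ge2^{34}$, each of $\tau,\sigma,\pi$ is at most $1/2$.

**Fixed part.** There are an entrance, an exit, and $D$ layers of $W$ *cells* each. A cell contains:

- a block, its *hall*, joined to the cell's own copy of the gates;
- $R$ blocks for each class, the *rooms* of that class;
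- $R$ nodes for each slot, the *doors* of that slot.

Each door starts a *corridor* of $r-1$ private blocks. The door is joined to the first block, and each block to the next. The *end* of the corridor is its last block, or the door itself if $r=1$.

**Random part.** The following choices are independent.

1. Each door of slot $y$ is a *trap* with probability $\sigma$. A trap draws $\Gamma$ from $\nu_y$, and the end of its corridor is joined to the exit. Any other door draws a class, $\Gamma$ and a key from $\mu_y$. It then *leads to* a uniformly random room of that class in its cell, and the end of its corridor is joined to that room. In both cases, the door is adjacent to the gates $\Gamma$ of its cell.
2. The halls of layer $1$ are joined to the entrance. Each hall of layer $\ell+1$ is joined to a uniformly random room of layer $\ell$, its *parent*. The exit is joined to a uniformly random room of layer $D$, the *final room*.
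3. Each gate is *marked* with probability $\pi$.

The curious nodes are the traps and the marked gates. The total number of nodes is

$$N=2\kappa+DW\Big(\kappa+|X|+R|\mathcal C|\big(\kappa+4K+4K(r-1)\kappa\big)\Big). \tag{5}$$

**Lemma 14.** *Suppose that $r=1$ or that the lock is rigid. Then this construction satisfies (B2). In every embedding, every $r$-search from the near side crosses it with probability at most $0.4$.*

*Proof.*

**(i) What the search knows.** All rooms are initially *closed*. A door is closed unless it leads to an open room. A visit to a closed door is a *probe*. If the probed door is a trap, we stop. Otherwise its room becomes *open*, and we stop if this is the final room. We also stop if the search ends.

A cell is *reached* if it is in layer $1$ or the parent of its hall is open. The *known region* consists of the near side, the entrance, the halls and gates of reached cells, and the open rooms with their doors and corridors.

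Until we stop, every edge leaving the known region goes from a gate to a closed door. By induction, every newly visited node is either in the known region or is a probed door adjacent to a visited gate. In particular, crossing requires opening the final room before visiting a trap or a marked gate.

Let the *history* record:

- the visited nodes, and the doors adjacent to each visited gate;
- for each open room, the doors that lead to it with their sets $\Gamma$, the halls whose parent it is, and whether it is final.

Until we stop, the history determines the views of all visited nodes. For $r=1$, all their incident edges are fixed or recorded. For $r\ge2$, the gate–door edges are fixed by rigidity. A path from the known region to an endpoint of an unrecorded random edge must then enter a closed door and follow its corridor to the end. This takes at least $r$ steps, so the edge is outside the view. Applied to the initial history, the same argument proves (B2).

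Since the search is deterministic, a given history occurs exactly when the random choices agree with its records. Agreement is a separate condition on each independent choice. Given the history, the choices therefore remain independent, with the following laws.

- A closed door has its original law, conditioned on its adjacency to the visited gates and on not leading to an open room.
- Each unrevealed parent, and the final room if unrevealed, is uniform among the closed rooms of its layer.

**(ii) The cost of opening rooms.** Call a cell *quiet* if at most $B$ of its gates have been visited. Call a probe *costly* if it occurs in a quiet cell and opens a room whose class is not exposed by that cell's visited gates.

We define a weight $\Psi$, initially $1$. A costly probe multiplies $\Psi$ by $1+\tau/j$, where $j$ is the number of rooms of that class in that cell that were closed just before the probe. Probing a trap sets $\Psi=0$. Other steps leave $\Psi$ unchanged.

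Condition on the history before a probe of a door of slot $y$ in a quiet cell. Let $X'$ be the visited gates of the cell, and let $J\ne\emptyset$ be those adjacent to the door. By (L3), at most one class $c$ can make the probe costly. Suppose that there is one, with $j\ge1$ closed rooms, and write $m=\mu_y[\text{class }c,\ \Gamma\cap X'=J]$.

Up to a common normalization, the probability that the probe is costly is $(1-\sigma)mj/R$. The probability that the door is a trap is

$$\sigma\,\nu_y[\Gamma\cap X'=J]\ge\frac{\sigma tm}2=\frac{\tau m}R.$$

Thus $\mathbb P[\text{trap}]\ge(\tau/j)\,\mathbb P[\text{costly}]$, and the expected multiplier of $\Psi$ is

$$1+\frac\tau j\,\mathbb P[\text{costly}]-\mathbb P[\text{trap}]\le1.$$

No other step can increase $\Psi$. So $\Psi$ is a nonnegative supermartingale with a bounded number of steps. By Markov's inequality, its final value satisfies

$$\mathbb P[\Psi\ge e^3]\le e^{-3}. \tag{6}$$

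**(iii) Three exceptional events.** When we stop, let $a_\ell$ be the fraction of cells in layer $\ell$ that are reached, and let $b_\ell$ be the fraction of its rooms that are open. Then $a_1=1$ and $b_\ell\le a_\ell$.

Rank the $Q=WR|\mathcal C|$ rooms of layer $\ell$ by opening time, and append the closed rooms in a fixed order. For $\ell<D$, reveal room by room which halls of layer $\ell+1$ are attached. By (i), each hall not attached to the first $k-1$ rooms is attached to the $k$-th independently with conditional probability $1/(Q-k+1)$. The ranks of the $W$ parents are therefore independent and uniform in $[Q]$. Likewise, the final room has a uniform rank in layer $D$.

*First event: $a_{\ell+1}>b_\ell+1/(8D)$ for some $\ell<D$.* The Dvoretzky–Kiefer–Wolfowitz inequality [9] states that the empirical distribution function of $W$ i.i.d. samples deviates somewhere from the true one by more than $x$ with probability at most $2e^{-2Wx^2}$. Apply it to the ranks with $x=1/(8D)$. This event has probability at most $2De^{-2D}<0.01$.

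*Second event: the final room is open and $b_D<1/4$.* Since its rank is uniform, this has probability at most $1/4$.

*Third event: more than $DW/16$ cells are not quiet, and no visited gate is marked.* In this case more than $DWB/16$ gates have been visited. The marks are independent of the graph, and hence of the search. This event has probability at most $e^{-\pi DWB/16}=e^{-3}$.

**(iv) Any other crossing has large weight.** Suppose that the search crosses and that none of the three events occurs. For $\ell<D$ we have $b_\ell\ge a_{\ell+1}-1/(8D)\ge b_{\ell+1}-1/(8D)$. Together with $b_D\ge1/4$, this gives $a_\ell\ge b_\ell\ge1/8$ for all $\ell$. So at least $DW/8$ cells are reached, and at least $DW/16$ of them are quiet.

Call the $R$ rooms of one class in one cell a *group*. By (L2), the quiet reached cells contain at least $M/32$ groups whose class is unexposed. Moreover,

$$\sum_{\ell=1}^D(a_\ell-b_\ell)=a_1-b_D+\sum_{\ell<D}(a_{\ell+1}-b_\ell)\le1-\frac14+\frac18<1.$$

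The reached cells thus contain at most $WR|\mathcal C|=M/64$ closed rooms. Hence at least $M/64$ of the unexposed groups in quiet cells are entirely open.

The set of visited gates only grows, so all $R$ probes that opened such a group were costly. By Bernoulli's inequality and $\tau\le1$, they multiplied $\Psi$ by

$$\prod_{j=1}^R\left(1+\frac\tau j\right)\ge\prod_{j=1}^R\left(1+\frac1j\right)^\tau\ge R^\tau.$$

No trap was probed, so $\ln\Psi\ge(M/64)\,\tau\ln R=3$. By (6) and (iii), the crossing probability is at most $0.01+1/4+2e^{-3}<0.4$. ∎

**Lemma 15.** *Suppose that $r=1$ or that the lock is rigid, and that $N\le e^{\kappa/4}$. Then there is an $(r,f_0)$-barrier with $N$ nodes, where*

$$f_0=4\cdot10^4\,\gamma\sqrt{\kappa/\ln R},$$

*provided $\gamma\ge1$.*

*Proof.* We condition the construction on two likely events.

**(i) Connectivity.** Suppose that, for every room, the doors leading to it have at least $\kappa$ distinct keys. Delete fewer than $\kappa$ nodes. Every block keeps a node, so joined blocks stay connected. Every remaining gate is connected to its hall, and every remaining door and corridor to its room or to the exit. Every room is connected to the hall of its cell through one of its $\kappa$ disjoint key–door pairs. By induction on the layers, everything is connected to the entrance. So the graph is $\kappa$-connected.

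Now fix a room of class $c$. If it has fewer than $\kappa\le K/2$ keys, then some set $T\subseteq X_c$ of size $K/2$ contains none of them. By (L1), the expected number of doors that lead to this room and have their key in $T$ is $4(1-\sigma)|T|\ge K$. The doors are independent, so there is none with probability at most $e^{-K}$.

A union bound over rooms and sets $T$ bounds the failure probability by

$$N(2/e)^K\le e^{\kappa/4-0.6\kappa}\le0.1.$$

The last step uses $\kappa\ge4\ln N\ge7$.

**(ii) Number of curious nodes.** There are $4KMR$ doors and $DW|X|$ gates. Since $\ln R\le\ln N\le K$, we have $t\le2\sqrt{K/\ln R}$. The expected number of curious nodes is

$$4KMR\sigma+DW|X|\pi=\frac{1536K}{t\ln R}+96\gamma t\le1728\,\gamma\sqrt{\frac K{\ln R}}\le\frac{f_0}{10}.$$

By Markov's inequality, the number exceeds $f_0$ with probability at most $0.1$.

**(iii) Conclusion.** With probability at least $0.8$, the graph is $\kappa$-connected and has at most $f_0$ curious nodes. Condition on this event. Then (B1) holds and (B2) is preserved. By Lemma 14, the crossing probability is at most $0.4/0.8=1/2$, which is (B3). ∎

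### A.4 Proof of Theorem 4

Take $c_0=10^{-8}$. If $L=0$, Lemma 10 applies directly, so assume $L\ge1$. We have $t\le K$, because $K\ge4$ and $R\ge2$. Also $DW=O(R^4)$.

In case (a), use Lemma 12, which has $\gamma=1$. Formula (5) gives $N=O(R^5\kappa)$, and hence $LN=O(R^6f\sqrt\kappa)$.

In case (b), use Lemma 13. Here

$$1\le\gamma\le4e^{w/s}\le4K^{2/s}\le64\kappa^{2/s}.$$

We have $|X|\le K^2$ and $|\mathcal C|\le K^s$, so (5) gives $N=O(rR^5K^{s+2})$. Since $\ln R\le\ln n\le\kappa$, we have $L\le f<\kappa$. Hence $LN=O(rR^5(4\kappa)^{s+3})$.

In both cases, a large enough absolute constant $C$ ensures that $N\le n/(8L)$. In particular, $N\le n\le e^{\kappa/4}$, so Lemma 15 provides a barrier. It satisfies $4Lf_0\le4\cdot64\cdot4\cdot10^4\,c_0f\le f$. Lemma 10 now gives (1) and (2). ∎

## B Privacy guarantees: proofs of Section 5

### B.1 Proof of Lemma 5

Fix the graph, $F$, and $v\notin F$. For $u\notin F\cup\{v\}$, let $h_u$ be the probability that an execution from $u$ begins a stage at $v$ before any curious node is informed.

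Completed stages leave no state, and the observation does not contain the elapsed time. Given this event, the observation therefore has the law of $S^{(v)}$, headers included. Hence

$$\mathbb P[S^{(u)}\in\mathcal E]\ge h_u\,\mathbb P[S^{(v)}\in\mathcal E]\qquad\text{for every }\mathcal E.$$

Let $h=\min_uh_u$ and $a=q(1-\rho)$. For each $z\notin F$, with probability at least $a/n$ the first stage avoids $F$ and the second stage begins at $z$. Thus

$$h\ge\frac an\big(1+(n-f-1)h\big).$$

Rearranging gives $1/h\le f+1+n(1/a-1)$, which proves the first claim.

For the second claim, let $\lambda_z$ be the law of the observation generated after an unobserved arrival at $z\notin F$. It does not depend on the source. For every source, the law of the observation dominates the measure $\frac qn\sum_{z\notin F}\lambda_z$, whose mass is $q(1-f/n)$. Any two such laws are therefore at total variation distance at most $1-q(1-f/n)$. ∎

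### B.2 Proof of Theorem 6

The assumptions give $p\le1/2$, $n\ge8$ and $np\ge8$.

**(i) Safety of the courier.** Fix distinct $u,z\notin F$. The sample $H$ avoids $F$ with probability $(1-p)^f$. Given this, $H$ is an independent sample of $G-F$, which is $\lceil\kappa/2\rceil$-connected and has at least $n/2$ nodes. By Lemma 1, $G[H]$ is connected except with probability $2/n$.

Each of $u$ and $z$ has at least $\kappa/2$ neighbors outside $F$. So each has a neighbor in $H$, except with probability $e^{-p\kappa/2}\le e^{-p^2\kappa/2}\le1/n$.

When all these conditions hold, the courier arrives without touching $F$. It is therefore $q$-safe with

$$q=(1-p)^f(1-4/n)\ge e^{-2pf-8/n}\ge e^{-3pf}.$$

**(ii) Privacy.** We have $1-\rho\ge e^{-2\rho}\ge e^{-2pf}$. Lemma 5 bounds the likelihood ratio by

$$f+1+n(e^{5pf}-1)\le2f+5npf\,e^{5pf}\le6npf\,e^{5pf}.$$

Also, $q(1-f/n)\ge e^{-3pf-2f/n}\ge e^{-4pf}$, which gives the stated $\delta$.

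**(iii) Dissemination time.** A stage lasts at most $2|H|+1$ rounds. Given that it begins, its expected length is at most $3pn$. The expected number of stages is at most $1/\rho$. The expected time before flooding is thus at most $3pn\max\{2,1/(pf)\}\le3n$. Flooding takes at most $n$ further rounds. ∎

### B.3 Proof of Proposition 7

By Menger's theorem, any two nodes are linked by $\kappa$ internally disjoint paths. The courier follows a uniformly random one of them, so it is $(1-f/\kappa)$-safe.

Take $\rho=f/\kappa$. For $0\le x\le1/2$, convexity gives $(1-x)^{-2}\le1+6x$. Lemma 5 then yields

$$e^\varepsilon\le f+1+\frac{6nf}\kappa\le\frac{8nf}\kappa,\qquad\delta\le\frac f\kappa+\frac fn\le\frac{2f}\kappa.$$

The lower bound is Lemma 10 with $L=0$ and $r=n$. ∎

## C Knowledge vs. connectivity trade-off: proof of Corollary 8

Theorem 6 gives the upper bound on $\varepsilon_r^*$ and the lower bound on $1-\delta_r^*$, since a $1$-local protocol is also $r$-local.

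For the other two bounds, take $R=\lfloor n^{\eta/10}\rfloor$.

In case (i), $CR^6f\sqrt\kappa\le Cn^{1-0.4\eta}\le n$ for large $n$. So Theorem 4(a) applies.

In case (ii), take $s=\lceil\log_2\kappa\rceil$. Then $\kappa^{-2/s}\ge1/4$, and

$$(4\kappa)^{s+3}\le2^{(\log_2\kappa+2)(\log_2\kappa+4)}\le n^{\eta/4+o(1)}.$$

Hence $CrR^5(4\kappa)^{s+3}\le n^{1-\eta/4+o(1)}\le n$ for large $n$. So Theorem 4(b) applies.

In both cases, $\ln R\ge(\eta/20)\ln n$ for large $n$. Therefore $2^L\ge\frac12e^{c_\eta\beta}$ for a suitable $c_\eta>0$. Inequality (1) gives $\varepsilon_r^*\ge\ln(nf/\kappa)+c_\eta\beta-\ln8$, and $\ln 8<3$. Inequality (2) with $\varepsilon=0$ gives $1-\delta_r^*\le2^{1-L}\le4e^{-c_\eta\beta}$. ∎
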